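# EXACT SOLUTION OF CONE-CONVEX POLYNOMIAL PROGRAMS WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms that need no constraint qualification are given for the problem

Maximize $f(x)$ subject to $g_i(x)\in B$, $i=1,\dots,m$,

where $f$ is a concave polynomial and the $g_i$ are $B$-concave polynomial maps on $\mathbb R^n$, with rational coefficients and exponents written in unary. The closed convex cone $B$ is fixed, has interior points, contains no line and is semialgebraic over $\mathbb Q$. When $B$ is a half-line and an optimal solution exists, one is computed exactly in time polynomial in the lengths of the input and of the shortest optimal solution. For general $B$, given a bound on the length of some optimal solution, one is computed in time quasi-polynomial in that bound and the input length. For the three-dimensional ice-cream cone, polynomial time is impossible unless FPT = W[1]. Throughout, algebraic points are written in terms of a primitive element.

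*Subject classification:* 90C25, 90C60, 68W30.

## 1. Introduction

This paper is concerned with the exact solution of the convex program

(P) Maximize $f(x)$ subject to $g_i(x)\in B$, $i=1,\dots,m$.

Here $f$ is a concave polynomial on $\mathbb R^n$, each $g_i:\mathbb R^n\to\mathbb R^r$ is a $B$-concave polynomial map, and all coefficients are rational. Concavity is assumed, not tested. The closed convex cone $B\subset\mathbb R^r$ is fixed. It has interior points, contains no line and is semialgebraic over $\mathbb Q$. The numbers $n$, $m$ and the degrees belong to the input, whose length is denoted by $N$. Polynomials are lists of monomials with exponents in unary. The choice $B=\mathbb R_+$ gives the classical problem (C).

Ben-Tal et al. (1976) characterized optimality in (C), with no constraint qualification, through the directions in which the constraints are constant. Massam (1979) carried this idea to cones by means of exposed faces and proposed feasible direction methods as an application. Borwein and Wolkowicz (1981) worked with arbitrary faces. Such conditions recognize an optimal point. We ask what it costs to find one when Slater's condition may fail.

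Optimal solutions can be exponentially long, so we measure time against the length of the answer as well as that of the input. Call a real algebraic point *$(D,H)$-bounded* if its coordinates generate a field of degree at most $D$ and have logarithmic heights at most $H$. We prove the following.

1. If (C) has an optimal solution, one can be computed exactly, with multipliers proving its optimality, in time polynomial in $N$ and the length of the shortest optimal solution (Theorem 5.1). No starting point or bound on the feasible set is needed.
2. For approximate optimization of (C) within a given radius, with exactly feasible output, the existence of one short feasible point can replace Slater's condition (Theorem 5.2).
3. For general $B$, given $D$ and $H$ such that a $(D,H)$-bounded feasible point exists, a feasible point at least as good as all such points can be computed in time $(N+D+H)^{O(1+\log D)}$ (Theorem 4.1). This covers all second-order cone programs.
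4. For the ice-cream cone, the last bound cannot be made polynomial unless FPT = W[1] (Theorem 4.2).

Exact polynomial algorithms are known for linear and convex quadratic programs (Kozlov et al. (1979)) and for linear programs over a given number field (Beling (2001)). Grötschel et al. (1988) handle polyhedra without interior by Diophantine approximation, and Jiang (2022) treats convex functions with rational minimizers. The case $D=1$ of Theorem 4.1 is essentially contained in their technique. Recovering an algebraic optimal value from approximations goes back at least to Chandrasekaran and Tamir (1984). Slot et al. (2025) optimize a convex polynomial approximately under linear constraints in polynomial time. The general methods of real algebraic geometry (Basu et al. (2006)) are exact, but their time bounds are exponential in $n$.

Two difficulties remain after this work. The field of the solution is unknown. Also, without Slater's condition, exponentially many bits of accuracy in the constraints may be needed to obtain one bit of the optimal value.

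Section 2 collects known tools. Section 3 shows that a failed attempt to find a feasible point yields an accurate linear relation among boundedly many quantities. Section 4 turns such relations into exact equations and treats general cones. Section 5 treats the classical problem.

## 2. Preliminary results

A map $g$ is *$B$-concave* if $g(tx+(1-t)y)-tg(x)-(1-t)g(y)\in B$ for all $x,y$ and $0\le t\le1$. Then $\lambda g$ is concave for every linear functional $\lambda$ that is nonnegative on $B$. For faces and relative interiors we follow Rockafellar (1970), Section 18. Faces need not be exposed. Logarithms have base 2, and implied constants may depend on $B$.

DEFINITION 2.1. A real number field $\mathbb Q(\theta)$ is *written* by listing all coefficients of the minimal polynomial of $\theta$ and an isolating interval. A real algebraic point is written by giving such a field and expressing its coordinates as rational polynomials in $\theta$. Its *degree* is $[\mathbb Q(x):\mathbb Q]$. Its *height* $\operatorname{ht}x$ is the largest absolute logarithmic Weil height of a coordinate. The bounds $D,H$ are positive integers, counted in unary in running times.

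DEFINITION 2.2. Let $0<\kappa\le1$. A point $\hat u$ of a convex set $C$ is a *$\kappa$-centre* if $\hat u-\kappa(u-\hat u)\in C$ for every $u\in C$.

The next five lemmata are known. For the first, see Waldschmidt (2000), Chapter 3; part (c) follows from (a) by Cramer's rule. For the second, see Lenstra (1992), Beling (2001) and Kannan et al. (1988). The third is in Basu et al. (2006), Chapters 13 and 14. The fourth is in Grötschel et al. (1988), Section 4.6. The fifth is Macaulay's bound (see Lazard (1983)).

LEMMA 2.1. (a) *Conjugation and inversion preserve height. For a nonzero integer polynomial $q$, whose coefficients have absolute sum $\|q\|_1$,*
$$\operatorname{ht}q(\alpha_1,\dots,\alpha_k)\le\log\|q\|_1+\sum_j(\deg_jq)\operatorname{ht}\alpha_j.$$

(b) *If $\alpha\ne0$ has degree at most $D$ and height at most $H$, its conjugates have moduli between $2^{-DH}$ and $2^{DH}$. Some positive integer not exceeding $2^{DH}$ multiplies $\alpha$ into an algebraic integer.*

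(c) *If $\alpha\in\mathbb Q(\theta)$ and $\theta$ has degree at most $D$, the coordinates of $\alpha$ in the power basis have heights at most $(2D)^{O(1)}(1+\operatorname{ht}\alpha+\operatorname{ht}\theta)$.*

(d) *$\mathbb Q(\theta,\gamma)=\mathbb Q(\theta+j\gamma)$ for some integer $0\le j\le[\mathbb Q(\theta,\gamma):\mathbb Q]^2$.*

Thus the least length of a point $x\in\mathbb R^n$ is polynomially related to $n+\deg x+\operatorname{ht}x$. We always form primitive elements by (d).

LEMMA 2.2. (a) *Arithmetic, comparison, numerical approximation and linear algebra in a number field take polynomial time. So do listing conjugates and forming the compositum of a bounded number of subfields of $\mathbb C$.*

(b) *A $(D,H)$-bounded real number can be recovered exactly, in polynomial time, from $D$, $H$ and an approximation to $(D+H)^{O(1)}$ bits.*

LEMMA 2.3. *For a first-order formula over the reals with integer coefficients and a bounded number of variables, one can decide in polynomial time whether the set it defines is empty, and otherwise find an algebraic point in it. Suppose the formula is a system of $(2D)^{O(1)}$ equations of degree at most $D$ with $\tau$-bit coefficients. Then the point found has degree $(2D)^{O(1)}$ and height at most $(2D)^{O(1)}\tau$.*

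Coefficients in a real number field $\mathbb Q(\theta)$ cost only one further variable, for $\theta$.

LEMMA 2.4. *Let the closed convex set $C\subset\mathbb R^k$ lie in a given ball and contain some ball of a given positive radius. Suppose that for each rational $u$ one can, in polynomial time, either confirm $u\in C$ or find an algebraic hyperplane separating $u$ from $C$. Then a rational $(k+1)^{-2}$-centre of $C$ can be found in polynomial time.*

The point found is the centre of an ellipsoid containing $C$ whose concentric copy, shrunk by the factor $(k+1)\sqrt k$, lies in $C$. Only weak separation is required, so algebraic hyperplanes may be rounded.

LEMMA 2.5. *If forms of degrees at most $D$ in $t$ variables have no common nonzero complex root, their ideal contains every form of degree $tD$.*

The last lemma is the rounding device of Grötschel et al. (1988), Chapter 6.

LEMMA 2.6. *Let $a\in\mathbb R^k$ be algebraic with $\|a\|_\infty=1$, let $T$ be a positive integer, and put $Q=2^{k^2}(4T)^k$. In polynomial time one can find $\pi\in\mathbb Z^k$ with $0<\|\pi\|_\infty\le Q$ such that*
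$$w\in\mathbb Z^k,\quad\|w\|_1\le T,\quad|a\cdot w|\le\frac1{4Q}\qquad\text{imply}\qquad\pi\cdot w=0.$$

PROOF. Take a rational $a'$ with $\|a-a'\|_\infty\le1/(4QT)$. Simultaneous approximation (Lenstra et al. (1982)) gives $\pi\in\mathbb Z^k$ and an integer $1\le q\le Q$ with $\|qa'-\pi\|_\infty\le1/(4T)$. Hence $\|qa-\pi\|_\infty\le1/(2T)$. This gives the bounds on $\pi$, and the integer $\pi\cdot w$ has modulus at most $3/4$. ∎

## 3. Directions of approximate constancy

We begin with an example that shows the difficulty and suggests the remedy.

EXAMPLE 3.1. Maximize $x_n$ subject to
$$-(x_1^3+x_1+1)^2-x_2^2\ge0,\qquad x_j-x_{j+1}^2\ge0\quad(2\le j<n).$$
The constraints are concave, since the sextic has second derivative $30x_1^4+24x_1^2+12x_1+2>0$. (Compare the irrational examples of Slot et al. (2025).) The only feasible point is $(\theta,0,\dots,0)$, where $\theta^3+\theta+1=0$.

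If the first constraint may be violated by $\varepsilon$, then $x_n$ can be $\varepsilon^{2^{1-n}}$. So about $2^{n-1}$ bits of accuracy are needed to bring the value below $1/2$. However, the two variables in the first constraint are determined to within $\sqrt\varepsilon$. They can be recognized exactly and substituted. The next constraint can then be treated in the same way, without any increase in precision.

We now show that something similar always happens. Write $\Omega_R=\{u\in\mathbb R^k:\|u\|_1\le R\}$, and let $Y$ consist of the origin and the $2k$ vertices of $\Omega_R$. Let $d\ge1$ bound the degrees of the polynomials considered.

LEMMA 3.1. *Let $p$ be a concave polynomial on $\mathbb R^k$ with $|p|\le S$ on $\Omega_{3R}$, where $S\ge1$.*

(a) *If $0<\delta\le1$ and $|p|\le\delta$ on a segment $[u,u']\subset\Omega_R$, then*
$$|\nabla p(y)(u-u')|\le16S\delta^{1/d}\qquad(y\in\Omega_R).$$

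(b) *Let $\hat u$ be a $\kappa$-centre of a convex set $C\subset\Omega_R$, and let $0<\varepsilon\le\kappa$. If $p\ge-\varepsilon$ on $C$ and $p(\hat u)\le0$, then*
$$|\nabla p(y)(u-\hat u)|\le16S(\varepsilon/\kappa)^{1/d}\qquad(u\in C,\ y\in\Omega_R).$$

PROOF. (a) Put $v=(u+u')/2$, $h=(u-u')/2$ and $T=\tfrac12\delta^{-1/d}$. The extremal property of Chebyshev polynomials gives $|p(v+th)|\le\delta(2|t|)^d$ for $|t|\ge1$. Hence $|p(v\pm Th)|\le1$; for $T<1$ this follows directly from the hypothesis. By concavity,
$$p(y)\pm\tfrac T2\nabla p(y)h\ \ge\ p\big(y\pm\tfrac T2h\big)\ \ge\ \tfrac12p(2y-v)+\tfrac12p(v\pm Th)\ \ge\ -S.$$
Therefore $|\nabla p(y)h|\le4S/T$, as required.

(b) For $u\in C$, concavity gives
$$0\ge(1+\kappa)p(\hat u)\ge p\big(\hat u-\kappa(u-\hat u)\big)+\kappa p(u)\ge-\varepsilon+\kappa p(u).$$
So $|p|\le\varepsilon/\kappa$ on $C$, and (a) applies. ∎

Letting $\delta\to0$ in (a) recovers a familiar fact: a concave polynomial that vanishes on a segment is constant along every parallel line.

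The next lemma assigns a face of $B$ to a constraint, using only $2k+1$ of its values.

LEMMA 3.2. *Let $G:\mathbb R^k\to\mathbb R^r$ be a $B$-concave polynomial map. Put $V=\operatorname{span}G(Y)$ and take $e\in\operatorname{ri}(V\cap B)$. Let $\Phi$ be the face of $B$ with $e\in\operatorname{ri}\Phi$, and put $W=\operatorname{span}\Phi$. Then:*

(a) *$\mu G$ is affine for every $\mu\perp W$, and $G(\mathbb R^k)\subset V+W$;*

(b) *$G(u)\in B$ implies $G(u)\in\Phi$.*

PROOF. Since $\Phi$ meets $\operatorname{ri}(V\cap B)$, it contains $V\cap B$. In particular it contains
$$w=\sum_{y\in Y}\big(2G(0)-G(y)-G(-y)\big).$$
Let $\Psi$ be a face of $B$ of least dimension for which $G$ is $\Psi$-concave. Every term of $w$ lies in $\Psi$.

Suppose $w\notin\operatorname{ri}\Psi$. Choose $\lambda$ nonnegative and not identically zero on $\Psi$, with $\lambda w=0$. Then $\lambda$ annihilates each term of $w$, so the concave polynomial $\lambda G$ is affine on each segment $[-y,y]$. It therefore agrees on $Y$ with its linearization at $0$. By concavity it agrees with that linearization on $\Omega_R$, and hence everywhere. Thus $G$ is concave for the smaller face $\Psi\cap\ker\lambda$, a contradiction.

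So $w\in\operatorname{ri}\Psi$, whence $\Psi\subset\Phi$. This shows that $G$ is affine modulo $W$. As $Y$ spans $\mathbb R^k$ affinely, (a) follows.

For (b), write $G(u)=v+w'$ with $v\in V$ and $w'\in W$. For large $t$ we have $te-w'\in B$. Then $G(u)+(te-w')\in V\cap B\subset\Phi$. Since $\Phi$ is a face, $G(u)\in\Phi$. ∎

For an affine function $c$, let $\|c\|$ be the largest modulus of its coefficients, including the constant term.

PROPOSITION 3.1. *Let the $B$-concave polynomial maps $g_i$ and an affine map $\xi:\mathbb R^k\to\mathbb R^n$, $k\ge1$, have coefficients in a real number field $E$. Put $G_i=g_i\circ\xi$. Let $R\ge2$ be an integer such that*
$$A=\{u\in\Omega_R:G_i(u)\in B\text{ for all }i\}$$
*meets $\Omega_{R-1}$. Given a rational $0<\eta<1$, one can find in polynomial time either a rational point of $A$, or an algebraic vector $a\in\mathbb R^{r+1}$ and a map*
$$Z(u)=(1,G_i(u))\qquad\text{or}\qquad Z(u)=(1,\nabla G_i(y)u)\quad(y\in Y),\tag{1}$$
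*such that $c=a\cdot Z$ is affine, $\|c\|=1$, and $|c|\le\eta$ on $A$.*

PROOF. Only values and derivatives of the $G_i$ are used, so these maps are never expanded. For each $i$, select a basis of $V_i$ from $G_i(Y)$. By Lemma 2.3, compute the objects of Lemma 3.2:
$$e_i=\sum_y\beta_{iy}G_i(y),\qquad W_i=\{w:e_i\pm tw\in B\text{ for some }t>0\}.$$
Also compute $\rho_i>0$ such that $e_i+w\in B$ whenever $w\in W_i$ and $\|w\|_2\le\rho_i$. Each index is treated in its own extension of $E$, and these extensions are never combined.

*Case I. $V_i\not\subset W_i$ for some $i$.* Choose $\mu$ orthogonal to $W_i$ but not to $V_i$. By Lemma 3.2, $\mu G_i$ is a nonzero affine function that vanishes on $A$. Normalizing it gives $c$.

*Case II. $V_i\subset W_i$ for every $i$.* Now $G_i$ takes its values in $W_i$. It is therefore concave for the face $\Phi_i=B\cap W_i$. Compute an integer $S\ge1$ of polynomial length with
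$$\sum_y|\beta_{iy}|\le S,\qquad\|G_i(u)\|_2\le\rho_iS\quad(u\in\Omega_{3R})$$
for all $i$. Put $\kappa=(k+1)^{-2}$, $\varepsilon=\kappa\big(\eta/(64RS^2)\big)^d$ and
$$C=\{u\in\Omega_R:G_i(u)+\varepsilon e_i\in B\text{ for all }i\}.$$

This closed convex set contains $A$. If $u^*\in A\cap\Omega_{R-1}$, it also contains every $u\in\Omega_R$ with $\|G_i(u)-G_i(u^*)\|_2\le\varepsilon\rho_i$ for all $i$. Hence it contains a ball whose radius is a computable rational number of polynomial length.

If $G_i(u)+\varepsilon e_i\notin B$, Lemma 2.3 gives a functional $\nu$ that is nonnegative on $B$ and negative at this vector. By concavity, $\nu\nabla G_i(u)$ separates $u$ from $C$. Lemma 2.4 therefore yields a rational $\kappa$-centre $\hat u$. If $\hat u\in A$, we are finished.

Otherwise $G_i(\hat u)\in W_i\setminus\Phi_i$ for some $i$. Compute $\lambda\in W_i$, nonnegative on $\Phi_i$, with $\lambda G_i(\hat u)<0$. Since $e_i\in\operatorname{ri}\Phi_i$, we may arrange that $\lambda e_i=1$, and then $\|\lambda\|_2\le1/\rho_i$. The concave polynomial $p=\lambda G_i$ satisfies the hypotheses of Lemma 3.1(b).

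Since $\sum_y\beta_{iy}p(y)=1$, we have $|p|\ge1/S$ somewhere on $Y$. On the other hand $|p(\hat u)|\le\varepsilon\le1/(2S)$. So $p$ varies by at least $1/(2S)$ on $\Omega_R$. Let $y$ be a vertex at which $p$ attains its minimum on $\Omega_R$. For $u\in\Omega_R$,
$$0\le p(u)-p(y)\le2R\|\nabla p(y)\|_\infty,$$
and consequently $\|\nabla p(y)\|_\infty\ge1/(4RS)$.

Let $c$ be the normalization of the affine function $u\mapsto\lambda\nabla G_i(y)(u-\hat u)$. It has the required form, and Lemma 3.1(b) gives $|c|\le64RS^2(\varepsilon/\kappa)^{1/d}=\eta$ on $C$. ∎

Although $c$ may involve all $k$ variables, it is a relation among only $r+1$ functions defined over $E$. The next section exploits this.

## 4. Exact solution of the cone-convex problem

Three arithmetic lemmata precede the main theorem. The first two show that an approximate relation in bounded dimension survives conjugation, once suitable numbers from a short list are held fixed. The third converts a relation that holds approximately at all conjugates into an exact equation. Automorphisms are those of $\overline{\mathbb Q}$, and the dot product is bilinear.

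LEMMA 4.1. *Fix $t$. There is $\Lambda=(2D)^{O(1)}$ with the following property. Given $D$, $H$ and an algebraic $a\in\mathbb R^t$ with $\|a\|_\infty=1$, one can compute in polynomial time a vector $b\in\overline{\mathbb Q}^{\,t}\setminus\{0\}$ of degree at most $\Lambda$ and height at most $\Lambda H$. Every $(D,H)$-bounded $z$ with $|a\cdot z|\le2^{-\Lambda H}$ satisfies $b'\cdot z=0$ for some conjugate $b'$ of $b$.*

PROOF. Put $T=(t\,2^{(t+1)DH})^D$. Apply Lemma 2.6 to $T$ and the vector of all monomials of degree $tD$ evaluated at $a$. We obtain a nonzero functional $\pi$ on the forms of degree $tD$. The corresponding number $Q$ satisfies $\log Q\le(2D)^{O(1)}H$.

For $1\le j\le D$, let $J_j$ be the space of rational forms $\Pi$ of degree $j$ such that $\pi(\Pi\Pi')=0$ for every form $\Pi'$ of degree $tD-j$. The ideal generated by these spaces is annihilated by $\pi$ in degree $tD$. By Lemma 2.5, they have a common nonzero root.

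The $J_j$ have integer bases with coefficients of $(2D)^{O(1)}H$ bits. Set one coordinate equal to $1$, trying each in turn, and separate real and imaginary parts. Lemma 2.3 then finds a common root $b$ with the stated bounds.

Now let $z$ be as in the statement. Choose a positive integer $q\le2^{tDH}$ for which $qz$ has algebraic integer coordinates, and form
$$\Pi_z(X)=\prod_\sigma(qX\cdot\sigma z),$$
the product being over the embeddings of $\mathbb Q(z)$. This is an integer form of some degree $j\le D$, with
$$\|\Pi_z\|_1\le T,\qquad|\Pi_z(a)|\le T|a\cdot z|.$$
Both bounds survive multiplication by a monomial. Take $\Lambda$ so large that $2^{-\Lambda H}\le1/(4QT)$. Lemma 2.6 then gives $\Pi_z\in J_j$.

Hence $b\cdot\sigma z=0$ for some $\sigma$. Extend $\sigma$ to an automorphism and take $b'=\sigma^{-1}b$. ∎

LEMMA 4.2. *Fix $s$. There is $\Lambda=(2D)^{O(1)}$ with the following property. Given $D$, $H$, an algebraic $a\in\mathbb R^s$ and a rational $\eta>0$, one can compute in polynomial time a list $\Gamma$ of at most $\Lambda$ real numbers, each $(\Lambda,\Lambda H)$-bounded. If $z$ is $(D,H)$-bounded and $|a\cdot z|\le\eta$, then*
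$$|a\cdot\sigma z|\le2^{\Lambda H}\eta$$
*for every automorphism $\sigma$ that fixes each element of $\Gamma\cap\mathbb Q(z)$.*

PROOF. Let $\Lambda_0$ serve in Lemma 4.1 for all $t\le s$. We build a tree of subspaces of $\mathbb C^s$, with root $\mathbb C^s$. Each node $U$ has a real reduced echelon basis $(v_j)_{j\in J}$, indexed by its pivot columns. Thus $y=\sum_{j\in J}y_jv_j$ for $y\in U$. Put $a_U=(a\cdot v_j)_{j\in J}$.

The node is a leaf if $U=0$ or $\|a_U\|_\infty\le2^{\Lambda_0H}\eta$. Otherwise apply Lemma 4.1 to $a_U/\|a_U\|_\infty$, obtaining $b$. For every $s$-tuple $b_1,\dots,b_s$ of conjugates of $b$, form the proper subspace
$$\{y\in U:b_1\cdot y_J=\dots=b_s\cdot y_J=0\}.$$
Those with real echelon bases are the children of $U$. Let $\Gamma$ consist of the entries of the echelon bases of all nodes.

The tree has depth at most $s$, and each node has $(2D)^{O(1)}$ children. Each entry arises from at most $s^2$ conjugate vectors by a bounded number of arithmetic operations. The bounds on $\Gamma$ and on the time follow.

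Let $z$ be given. Suppose that a node $U$ contains $z$ and has its basis in $\mathbb Q(z)^s$, as the root does. If $U$ is not a leaf, then
$$|a_U\cdot z_J|=|a\cdot z|\le2^{-\Lambda_0H}\|a_U\|_\infty,$$
so some conjugate $b'$ of $b$ is orthogonal to $z_J$. All conjugates of $b'$ over $\mathbb Q(z)$ are then orthogonal to $z_J$, and at most $s$ of them span the rest. The subspace of $U$ that they define contains $z$ and is stable under conjugation over $\mathbb Q(z)$. Its echelon basis, being unique, lies in $\mathbb Q(z)^s$. So it is a child of $U$ with the same two properties.

We thus reach a leaf containing $z$ whose basis has entries in $\Gamma\cap\mathbb Q(z)$. For $\sigma$ as stated, $\sigma z=\sum_j\sigma(z_j)v_j$. Therefore $|a\cdot\sigma z|\le s\,2^{DH}2^{\Lambda_0H}\eta$. ∎

LEMMA 4.3. *Let $E=\mathbb Q(\theta)$ be a real number field of degree at most $D$, and let $K\ge H+\operatorname{ht}\theta$ be an integer. There is $\Lambda=(2kD)^{O(1)}$ with the following property. Let $c$ be an affine function on $\mathbb R^k$ with real algebraic coefficients and $\|c\|=1$. In time polynomial in $D$, $K$ and the length of the data, one can compute a nonzero affine function $c'$ over $E$, with coefficients of height at most $\Lambda K$, such that $c'(u)=0$ whenever*
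$$[E(u):\mathbb Q]\le D,\qquad\operatorname{ht}u\le H,\qquad|c(\sigma u)|\le2^{-\Lambda K}\ \text{ for all }\sigma\text{ fixing }E.$$

PROOF. Identify an affine function with its coefficient vector, so that $c(u)=c\cdot(1,u)$. Identify $E^{k+1}$ with a rational coordinate space through the powers of $\theta$. The map $v\mapsto c\cdot v$ is then represented by the real vector $a=(c_j\theta^l)_{j,l}$, and $\|a\|_\infty\ge1$.

Apply Lemma 2.6 to $a/\|a\|_\infty$ and a number $T=2^{(2kD)^{O(1)}K}$ specified below. The trace form is nondegenerate, so the resulting functional is
$$\pi(v)=\operatorname{Tr}_{E/\mathbb Q}(c'\cdot v)$$
for a unique nonzero $c'\in E^{k+1}$. Linear algebra computes $c'$ and bounds its height as stated.

Let $u$ satisfy the three conditions, and put $F=E(u)$. By Lemma 2.1, $F$ has a primitive element $\omega$ of height at most $(2kD)^{O(1)}K$. For $0\le l<[F:\mathbb Q]$, put
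$$v_l=\operatorname{Tr}_{F/E}\big(\omega^l(1,u)\big)=\sum_\sigma(\sigma\omega)^l(1,\sigma u),$$
where $\sigma$ runs over the embeddings of $F$ that fix $E$. By Lemma 2.1, $T$ can be chosen independently of $u$ so that:

- $\sum_\sigma|\sigma\omega|^l\le T$;
- for some positive integer $q_l\le T$, the vector $q_lv_l$ has integer coordinates of absolute sum at most $T$.

Then $|c\cdot q_lv_l|\le T^22^{-\Lambda K}$, which is at most $1/(4Q)$ for suitable $\Lambda$. Hence $\pi(v_l)=0$, that is,
$$\operatorname{Tr}_{F/\mathbb Q}\big(\omega^lc'(u)\big)=0$$
for every $l$. This forces $c'(u)=0$. ∎

We can now find feasible points.

PROPOSITION 4.1. *Let the $B$-concave polynomial maps $g_i$ have coefficients in a real number field $E_0$, and let $N$ be the length of these data. Given $D$ and $H$, an algorithm running in time $(N+D+H)^{O(1+\log D)}$ either returns a feasible algebraic point or reports failure. It does not fail if there is a feasible $x^*$ with*
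$$[E_0(x^*):\mathbb Q]\le D,\qquad\operatorname{ht}x^*\le H.\tag{2}$$

PROOF. In this proof $\Lambda$ denotes various computable bounds of the form $(N+D+H)^{O(1)}$, with exponents depending only on $B$. Put $R=n2^{DH}+1$.

*A pass over a field.* Let $E=\mathbb Q(\theta)\supset E_0$ be real of degree at most $D$, and let $K\ge H+\operatorname{ht}\theta$. A pass maintains an affine subspace $M$ defined over $E$, initially $\mathbb R^n$. If $M$ is empty, it ends. If $M$ is a point, it tests that point and ends. Otherwise it performs the following round.

1. Parametrize $M$ as $x=\xi(u)$, where $u$ consists of $\dim M$ of the coordinates of $x$.
2. Apply Proposition 3.1 with a tolerance $\eta$. If a point $u\in A$ is found, return $\xi(u)$. Otherwise obtain $a$, $Z$ and $c$.
3. Apply Lemma 4.2 to $a$ and $\eta$, with bounds $D$ and $H'$, and record its list.
4. Apply Lemma 4.3 to $c$, and add $c'(u)=0$ to the equations of $M$.

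There are at most $n$ rounds. The height bound in Lemma 4.3 does not depend on $c$. So every equation of $M$ has height at most $\Lambda K$, however many rounds precede it. By Cramer's rule, a bound of the same form holds for $\xi$.

Hence there is $H'=\Lambda K$ that bounds the height of $Z(u)$ for every map (1) and every $u$ of height at most $H$. Having fixed $H'$, choose $\eta=2^{-\Lambda K}$ so small that the conclusion of Lemma 4.2 gives the accuracy required in Lemma 4.3.

The pass is abandoned if a subroutine fails or exceeds the time bound that is valid under its hypotheses. Every returned point is tested exactly. Thus a pass takes time polynomial in $N+D+K$, and records at most $\Lambda$ numbers, of height at most $\Lambda K$.

*The search.* Begin with a pass over $E_0$, for which $K\le\Lambda$. After an unsuccessful pass over $E$, make a pass over $E(\gamma)$ for each recorded $\gamma\notin E$ with $[E(\gamma):\mathbb Q]\le D$.

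Each extension at least doubles the degree, so the search has depth at most $\log D$. Each node has at most $\Lambda$ children. By Lemma 2.1(d), $K$ grows by a factor of at most $\Lambda$ from a node to its child. The total time is therefore $\Lambda^{O(1+\log D)}$.

*Correctness.* Let $x^*$ be feasible and satisfy (2), put $F=E_0(x^*)$, and suppose that the search fails. Among the visited subfields of $F$, choose $E$ of largest degree. Every number recorded in its pass that lies in $F$ must then lie in $E$.

We claim that $x^*\in M$ throughout this pass. Suppose $x^*=\xi(u^*)$ at the start of a round. Then $u^*\in\Omega_{R-1}$, so Proposition 3.1 applies. The vector $z=Z(u^*)$ lies in $F^{r+1}$, is $(D,H')$-bounded, and satisfies $|a\cdot z|\le\eta$.

An automorphism $\sigma$ fixing $E$ fixes both $\Gamma\cap\mathbb Q(z)$ and the coefficients of $Z$. Hence
$$c(\sigma u^*)=a\cdot Z(\sigma u^*)=a\cdot\sigma z.$$
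Lemmata 4.2 and 4.3 now give $c'(u^*)=0$, which proves the claim.

So the pass returns a feasible point, at the latest when $M=\{x^*\}$. This contradicts the failure of the search. ∎

THEOREM 4.1. *Given (P) and bounds $D,H$, one can do one of the following in time $(N+D+H)^{O(1+\log D)}$:*

(i) *compute a feasible algebraic point $x$ such that $f(x)\ge f(x')$ for every $(D,H)$-bounded feasible point $x'$;*

(ii) *conclude that no feasible point is $(D,H)$-bounded.*

*In particular, if some optimal solution is $(D,H)$-bounded, an exact optimal solution is returned.*

PROOF. Fix a rational $e\in\operatorname{int}B$. The inequality $f(x)\ge t$ is the $B$-concave constraint $(f(x)-t)e\in B$. By *testing $t$* we mean adding this constraint and applying Proposition 4.1 with $E_0=\mathbb Q(t)$.

There are finitely many $(D,H)$-bounded points. If any is feasible, let $x^*$ be a best one. The test succeeds for every rational $t\le f(x^*)$, and also for $t=f(x^*)$. The number $f(x^*)$ is $(D,H_1)$-bounded for a computable $H_1$ polynomial in $N+H$. Its modulus is less than $U=2^{DH_1+1}$.

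If the test of $-U$ fails, conclude (ii). Otherwise bisect $[-U,U]$, moving the left end after a success and the right end after a failure. For the current interval $[t_-,t_+]$, we hold a feasible point of value at least $t_-$. Moreover $f(x^*)<t_+$ if $x^*$ exists.

After polynomially many steps the interval is short enough for Lemma 2.2(b). Apply that algorithm to $t_-$, within its time bound, and test the number it returns, if any. Output the best feasible point found.

If $x^*$ does not exist, or if $f(x^*)\le t_-$, this point satisfies (i). Otherwise the number recovered is $f(x^*)$, and the last test supplies a point satisfying (i). ∎

Consider now the ice-cream cone used as an example by Massam (1979),
$$B=\{(y_1,y_2,y_3):2y_1y_3\ge y_2^2,\ y_1\ge0,\ y_3\ge0\}.$$
Below, $b^2\le ac$ stands for $(a/2,b,c)\in B$, and so includes $a,c\ge0$.

A constraint $\|y\|_2\le t$ of any dimension is equivalent to the existence of $w$ with $y_j^2\le tw_j$ for all $j$ and $\sum w_j\le t$. One may take $w_j=y_j^2/t$, or $0$ when $t=0$. This preserves the field and increases heights only polynomially. Theorem 4.1 therefore applies to every second-order cone program with rational data.

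For this cone the search among fields cannot be made polynomial, under a standard hypothesis of parameterized complexity.

THEOREM 4.2. *Let $B$ be the ice-cream cone. Unless $\mathrm{FPT}=\mathrm W[1]$, the task of Theorem 4.1, with output written as in Definition 2.1, cannot be done in time polynomial in $N+D+H$. This holds even when $f=0$ and all $g_i$ are affine.*

PROOF. Chen and Lin (2019) proved the following for every constant $c\ge1$. Unless FPT = W[1], no algorithm with running time $\varphi(k)\nu^{O(1)}$, $\varphi$ computable, distinguishes graphs on $\nu$ vertices that have a dominating set of size at most $k$ from those that have none of size at most $ck$.

Let a graph on $\nu\ge2$ vertices and an integer $k\ge1$ be given. Put $j=\lceil(\log\nu)/k\rceil$, $q=2^j$, $D=q^k$ and $H=\nu$, so that $\nu\le D\le2^k\nu$. Assign the first $\nu$ primes $p_v$ to the vertices.

For each vertex $v$, introduce variables $s_v$ and $y_{vl},w_{vl}$ for $1\le l\le j$. Write $y_{v0}=p_vs_v$ and $w_{v0}=s_v/p_v$, and impose
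$$y_{vl}^2\le y_{v,l-1}s_v,\qquad w_{vl}^2\le w_{v,l-1}s_v\qquad(1\le l\le j),\qquad s_v^2\le y_{vj}w_{vj}.$$
Require also that the sum of the $s_u$ over $v$ and its neighbours be at least $1$.

Every dominating set $X$ gives a feasible point. For $v\in X$ take $s_v=1$ and $y_{vl}=w_{vl}^{-1}=p_v^{2^{-l}}$, and set the other variables to zero. If $|X|\le k$, this point is $(D,H)$-bounded.

Conversely, at any feasible point the set $X=\{v:s_v>0\}$ is dominating. For $v\in X$ we have
$$y_{vj}\le p_v^{1/q}s_v,\qquad w_{vj}\le p_v^{-1/q}s_v,$$
and the constraint $s_v^2\le y_{vj}w_{vj}$ forces equality. So the field of the point contains $p_v^{1/q}$ for all $v\in X$. By Besicovitch (1940), these roots generate a field of degree $q^{|X|}$.

Since $N=\nu^{O(1)}$, a polynomial algorithm would stop within $D^c\le(2^k\nu)^c$ steps, for some constant $c$. Any point it writes has degree at most $D^c=q^{ck}$, and so yields a dominating set of size at most $ck$. It must write a point whenever there is a dominating set of size at most $k$. It would therefore distinguish the two kinds of graph. ∎

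## 5. The classical problem

We turn to

(C) Maximize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,m$,

where $f$ and the $g_i$ are concave polynomials. Here no search among fields is necessary.

Regard $\nabla g_i(x)h$ as a polynomial in $x$. Its coefficients are linear forms in $h$. Let $\mathcal L_i$ be the list of the nonzero ones, which has polynomial length. Their common kernel $\Delta_i$ is the space of directions of constancy of $g_i$.

PROPOSITION 5.1. *For $B=\mathbb R_+$, Proposition 4.1 holds with running time polynomial in $N+D+H$.*

PROOF. We describe the algorithm assuming that a feasible $x^*$ satisfying (2) exists. In general it is stopped at the resulting time bound, and its output is tested.

We maintain an affine subspace $M$, initially $\mathbb R^n$, given by equations
$$\ell(x)=\ell(x^*),\qquad\ell\in\textstyle\bigcup_i\mathcal L_i,$$
whose right sides are known exactly. These right sides lie in $E_0(x^*)$, and their heights have a polynomial bound independent of the round. There are at most $n$ of them. So the field they generate over $E_0$, and a parametrization $\xi$ of $M$ by $k=\dim M$ coordinates, have polynomial length. If $k=0$, return the point $M$.

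Otherwise put $R=n2^{DH}+1$ and $\kappa=(k+1)^{-2}$. Choose integers $R'\ge n$ and $S\ge1$ of polynomial length such that, in $\mathbb R^n$, we have $\xi(\Omega_R)\subset\Omega_{R'}$ and $|g_i|\le S$ on $\Omega_{3R'}$. Choose $0<\varepsilon\le\kappa$ of polynomial length such that the accuracy
$$\eta=16\cdot3^{nd}S(\varepsilon/\kappa)^{1/d}$$
suffices in Lemma 2.2(b) for every $\ell(x^*)$.

The set
$$C=\{u\in\Omega_R:g_i(\xi(u))\ge-\varepsilon\text{ for all }i\}$$
satisfies the hypotheses of Lemma 2.4, just as in Proposition 3.1. Compute a $\kappa$-centre $\hat u$. Then $\hat x=\xi(\hat u)$ is a $\kappa$-centre of $\xi(C)$. If $\hat x$ is feasible, return it.

Otherwise $g_i(\hat x)<0$ for some $i$. Lemma 3.1(b), applied in $\mathbb R^n$, gives
$$|\nabla g_i(y)(x^*-\hat x)|\le16S(\varepsilon/\kappa)^{1/d}\qquad(y\in[-1,1]^n).$$
A univariate polynomial of degree at most $d$ has coefficients bounded by $3^d$ times its maximum modulus on $[-1,1]$. Using this in each variable, we obtain $|\ell(x^*)-\ell(\hat x)|\le\eta$ for every $\ell\in\mathcal L_i$.

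Since $g_i(\hat x)<0\le g_i(x^*)$, the function $g_i$ is not constant on $M$. So some $\ell\in\mathcal L_i$ is not constant on $M$. Recover $\ell(x^*)$ from $\ell(\hat x)$ and add the equation $\ell(x)=\ell(x^*)$. The dimension drops, so there are at most $n$ rounds. ∎

A consistent system of linear inequalities over a number field has a solution of polynomial height in that field, by Cramer's rule. Proposition 5.1 therefore includes the known fact that such systems can be decided and solved in polynomial time.

This makes the test of Ben-Tal et al. (1976), in the form given by Abrams and Kerzner (1978), a polynomial stopping rule. We include the argument for completeness.

LEMMA 5.1. *Given a feasible algebraic point $\bar x$ of (C), one can decide in polynomial time whether it is optimal, and if so produce multipliers that prove it.*

PROOF. We maintain a set $I$ of constraints active at $\bar x$, initially empty, such that the feasible set lies in $\bar x+\Delta_I$. Here $\Delta_I=\bigcap_{i\in I}\Delta_i$. Let $J$ be the set of the other active constraints. Try to solve
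$$h\in\Delta_I,\qquad\nabla g_j(\bar x)h\ge1\quad(j\in J).\tag{3}$$

If (3) is inconsistent, Gordan's theorem allows us to compute $\lambda\ge0$ with $\sum_J\lambda_j=1$ and $\sum_J\lambda_j\nabla g_j(\bar x)\perp\Delta_I$. For every feasible $x$,
$$0\le\sum_J\lambda_jg_j(x)\le\sum_J\lambda_j\nabla g_j(\bar x)(x-\bar x)=0.$$
So each $g_j$ with $\lambda_j>0$ vanishes on the feasible set. By the remark after Lemma 3.1, that set lies in $\bar x+\Delta_j$. Add these indices to $I$ and repeat. After at most $m$ repetitions, (3) has a solution $h$.

Now seek $\mu\ge0$ with
$$\nabla f(\bar x)+\sum_J\mu_j\nabla g_j(\bar x)\perp\Delta_I.\tag{4}$$
If it exists, concavity gives $f(x)-f(\bar x)\le-\sum_J\mu_jg_j(x)\le0$ for every feasible $x$. The successive vectors $\lambda$, together with $\mu$, prove optimality.

If it does not exist, Farkas' lemma gives $h'\in\Delta_I$ with $\nabla f(\bar x)h'>0$ and $\nabla g_j(\bar x)h'\ge0$ for $j\in J$. For small $\tau>0$, the vector $h'+\tau h$ is then a feasible direction of ascent. ∎

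THEOREM 5.1. *There is a deterministic algorithm which, given only a problem (C) with rational coefficients that has an optimal solution, returns an exact optimal solution and multipliers proving its optimality. Its running time is polynomial in $N+L$, where $L$ is the least length of an algebraic optimal solution.*

PROOF. The optimal set is nonempty and semialgebraic over $\mathbb Q$, so $L$ is finite. With Proposition 5.1 in place of Proposition 4.1, the algorithm of Theorem 4.1 takes time polynomial in $N+D+H$.

Run it with $D=H=1,2,4,\dots$, and apply Lemma 5.1 to each point returned. Stop at the first optimal point. A shortest optimal solution is $(D,H)$-bounded once $D=H$ exceeds a fixed polynomial in $L$, so the process has stopped by then. ∎

An optimal solution exists whenever (C) is feasible and its value is finite (Belousov and Klatte (2002)). When all optimal solutions are long, a short feasible point is still enough for approximate optimization.

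THEOREM 5.2. *Suppose that (C), with rational coefficients, has a feasible algebraic point of length $L_0$, which need not be known. Given positive integers $R$ and $b$, one can compute a feasible algebraic point $x$ such that*
$$f(x)\ge f(x')-2^{-b}\quad\text{for every feasible }x'\text{ with }\|x'\|_2\le R.$$
*The time is polynomial in $N+L_0+\log R+b$.*

PROOF. Apply Proposition 5.1 with $D=H=1,2,4,\dots$ until a feasible point $\bar x$ is found. Its length is polynomial in $N+L_0$. Obtain $I$, $J$ and a solution $h$ of (3) as in Lemma 5.1.

The constraints in $I$ vanish on $\bar x+\Delta_I$. By Lemma 2.1(b), the inactive constraints exceed a positive rational of polynomial length at $\bar x$. Taylor's formula and (3) therefore give positive rationals $\alpha,\rho$ of polynomial length such that $x_0=\bar x+\alpha h$ satisfies $g_j(x_0)\ge\rho$ for all $j\notin I$.

Choose a rational $0<\tau<1$ of polynomial length such that $\tau|f(x')-f(x_0)|\le2^{-b-1}$ whenever $\|x'\|_2\le R$. For any feasible such $x'$, the point $x''=(1-\tau)x'+\tau x_0$ lies in $\bar x+\Delta_I$ and satisfies
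$$f(x'')\ge f(x')-2^{-b-1},\qquad g_j(x'')\ge\tau\rho\quad(j\notin I).$$

Express $x''-\bar x$ in the rational echelon basis of $\Delta_I$, and round the coefficients to polynomially many bits. This gives a feasible point in $\mathbb Q(\bar x)^n$ of value at least $f(x')-2^{-b}$. Its height has a computable polynomial bound $H$, independent of $x'$.

Now apply the polynomial version of Theorem 4.1 with this $H$ and $D=\deg\bar x$. ∎

Any polynomial bound on the length of a solution now gives an algorithm polynomial in the input alone. Here is one instance.

COROLLARY 5.1. *Fix $k$. A rational system of $k$ concave quadratic inequalities and arbitrarily many linear inequalities can be decided exactly in polynomial time, and solved if it is consistent.*

PROOF. Take a feasible point whose set of active linear inequalities is maximal. Let $M$ be the rational affine subspace on which these are equations. Every point of $M$ satisfying the quadratic inequalities is feasible. Otherwise the segment leading to it would contain a feasible point with a further active linear inequality.

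Parametrize $M$ and introduce squared slack variables, obtaining $k$ quadratic equations. For fixed $k$, a consistent system of this kind has an algebraic solution of polynomial length (Grigoriev and Pasechnik (2005)). Apply Proposition 5.1 with the corresponding bounds. Failure then proves inconsistency. ∎

REMARKS. 1. The final direction $h$ in (3) belongs to Massam's generalized cone of constancy, and (4) is the dual optimality condition for (C). The algorithm of Proposition 5.1 never leaves the field of any feasible point satisfying (2). By contrast, the feasible sets of Theorem 4.2 need have no smallest field, and choosing among their fields is the source of the difficulty.

2. The results do not decide feasibility of a general problem (C) in time polynomial in $N$, and the algorithm of Theorem 5.1 does not stop when there is no optimal solution. Theorem 4.1 needs its bounds $D,H$ and supplies no proof of optimality. Its exponent depends on $B$, so semidefinite constraints of unbounded order are not covered.

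## References

R. A. Abrams and L. Kerzner (1978), 'A simplified test for optimality', *J. Optimization Theory Appl.* **25**, 161–170.

S. Basu, R. Pollack and M.-F. Roy (2006), *Algorithms in real algebraic geometry*, 2nd ed. (Springer, Berlin).

P. A. Beling (2001), 'Exact algorithms for linear programming over algebraic extensions', *Algorithmica* **31**, 459–478.

E. G. Belousov and D. Klatte (2002), 'A Frank–Wolfe type theorem for convex polynomial programs', *Comput. Optim. Appl.* **22**, 37–48.

A. Ben-Tal, A. Ben-Israel and S. Zlobec (1976), 'Characterization of optimality in convex programming without a constraint qualification', *J. Optimization Theory Appl.* **20**, 417–437.

A. S. Besicovitch (1940), 'On the linear independence of fractional powers of integers', *J. London Math. Soc.* **15**, 3–6.

J. M. Borwein and H. Wolkowicz (1981), 'Facial reduction for a cone-convex programming problem', *J. Austral. Math. Soc. Ser. A* **30**, 369–380.

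R. Chandrasekaran and A. Tamir (1984), 'Optimization problems with algebraic solutions: quadratic fractional programs and ratio games', *Math. Programming* **30**, 326–339.

Y. Chen and B. Lin (2019), 'The constant inapproximability of the parameterized dominating set problem', *SIAM J. Comput.* **48**, 513–533.

D. Grigoriev and D. V. Pasechnik (2005), 'Polynomial-time computing over quadratic maps I: sampling in real algebraic sets', *Comput. Complexity* **14**, 20–52.

M. Grötschel, L. Lovász and A. Schrijver (1988), *Geometric algorithms and combinatorial optimization* (Springer, Berlin).

H. Jiang (2022), 'Minimizing convex functions with rational minimizers', *J. ACM* **70**, no. 1.

R. Kannan, A. K. Lenstra and L. Lovász (1988), 'Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers', *Math. Comp.* **50**, 235–250.

M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan (1979), 'Polynomial solvability of convex quadratic programming', *Soviet Math. Dokl.* **20**, 1108–1111.

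D. Lazard (1983), 'Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations', *Lecture Notes in Computer Science* **162**, 146–156.

A. K. Lenstra, H. W. Lenstra and L. Lovász (1982), 'Factoring polynomials with rational coefficients', *Math. Ann.* **261**, 515–534.

H. W. Lenstra (1992), 'Algorithms in algebraic number theory', *Bull. Amer. Math. Soc.* **26**, 211–244.

H. M. Massam (1979), 'Optimality conditions for a cone-convex programming problem', *J. Austral. Math. Soc. Ser. A* **27**, 141–162.

R. T. Rockafellar (1970), *Convex analysis* (Princeton University Press, Princeton).

L. Slot, D. Steurer and M. Wiedmer (2025), 'Hesse's redemption: efficient convex polynomial programming', preprint.

M. Waldschmidt (2000), *Diophantine approximation on linear algebraic groups* (Springer, Berlin).
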